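# Identifiability and Its Limits in Unitary-Input Data Re-Uploading

Claude

*Autonomous unpublished manuscript*

## Abstract

A unitary-input re-uploading circuit interleaves $L$ queries to an unknown $U\in\mathrm U(N)$ with trainable gates, uses no ancilla, and reports one Born probability. Yaghubi Rad and Dunjko showed that this output function determines the depth, and that the outputs of a given depth form a nowhere dense semi-algebraic set. We determine how much more the output reveals, counting circuits up to gate phases and the unused parts of the two end gates. First, for $N\ge3$ the output determines the prepared state, the measured state, and every interior gate that does not send the measured state to the prepared one. Second, for $N\ge2$ the coefficient image has dimension exactly $(L-1)(N^2-1)+4(N-1)$. Third, for $N\ge7$ and every $L\ge1$, the largest number of circuits with a common output is exactly $2^{\kappa(L)}$, where $\kappa(L)$ is the largest number of integers, each at least three, whose product divides $L$. This multiplicity is two at odd prime depth and never exceeds $L^{\log_32}$, with equality at powers of three. The extremal circuits come from known identities between ribbon Schur functions. The matching upper bound holds for arbitrary non-commuting gates, however large the depth is relative to the dimension.

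## Problem and model

For scalar data, a re-uploading circuit [2] is far from determined by the function it computes. Single-qubit realizations of a function are indexed, up to gauge, by choices of roots in a spectral factorization, and their number can grow combinatorially with depth [3, 4]. The choice of realization affects the conditioning of training [4].

Yaghubi Rad and Dunjko [1] study the model whose input is a general unitary,

$$f_{L,W}(U)=|\langle0|W_LU\cdots W_1UW_0|0\rangle|^2 .$$

Their degree rigidity theorem implies that circuits of different depths never have the same output. They also prove that the coefficient image is semi-algebraic and nowhere dense, and note that such images typically have redundant parametrizations and self-intersections. We ask how far rigidity extends from the depth to the gates.

Some redundancy is evident. The end gates enter only through $b=W_0|0\rangle$ and $a=W_L^\dagger|0\rangle$, and global phases are irrelevant.

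**Definition 1.** For $L\ge1$, a *circuit* is a point $C=(a,W_{L-1},\dots,W_1,b)$ of

$$\mathcal P_L=\mathbb{CP}^{N-1}\times\mathrm{PU}(N)^{L-1}\times\mathbb{CP}^{N-1}.$$

Its *amplitude*, defined up to phase, and its *output* are

$$p_C(U)=a^\dagger UW_{L-1}U\cdots W_1Ub,\qquad f_C=|p_C|^2:\mathrm U(N)\to[0,1].$$

We call $W_t$ a *return gate* if $W_ta\in\mathbb Cb$.

The closest precedent for the remaining redundancy is combinatorial. For a sequence $z=(z_1,\dots,z_{n-1})$ and commuting variables $X_i$, put

$$F_k(z)=\sum_{0<t_1<\dots<t_{k-1}<n}z_{t_1}\cdots z_{t_{k-1}}\,X_{t_1}X_{t_2-t_1}\cdots X_{n-t_{k-1}}.\tag{1}$$

If $z_t\in\{0,-1\}$ and the $X_i$ are the complete homogeneous symmetric functions, then $\sum_kF_k(z)$ is a ribbon Schur function up to sign. Billera, Thomas and van Willigenburg [5, Theorem 4.1] proved that two ribbon Schur functions agree exactly when their compositions differ by reversing factors in a factorization under substitution.

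Our extremal example is their construction transferred to circuits, and their theorem gives the same count for two-valued sequences when all $F_k$ are known. Our comparison of coefficients is also modeled on theirs. The upper bound for circuits needs new arguments for three reasons. The gates are arbitrary matrices. The weights $z_t$ range over the unit circle. Finally, in fixed dimension the quantities replacing the $X_i$ become algebraically dependent as the depth grows. We will use only $F_2,\dots,F_5$.

## Algebraic rigidity of the gates

**Theorem 2 (Gate rigidity).** *Let $N\ge3$, and let $C,C'\in\mathcal P_L$ have the same output. Then, up to phases, $a'=a$, $b'=b$, and $W_t'=W_t$ whenever $W_t$ is not a return gate.*

In particular, a circuit without return gates shares its output with no other circuit. Such circuits form an open dense subset of $\mathcal P_L$.

Amplitudes are polynomials, so we may evaluate them on singular matrices. For a column $x$ and a row $y$,

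$$p_C(xy)=(a^\dagger x)(yb)\prod_{t=1}^{L-1}yW_tx.\tag{2}$$

Each $yW_tx$ is irreducible, being a bilinear form of rank at least two.

**Lemma 1 (Phase retrieval).** *If $N\ge3$ and $C,C'\in\mathcal P_L$ have the same output, their amplitudes $p,p'$ are proportional.*

*Proof.* On $\mathrm U(N)$ we have $\overline{p(U)}=q(U^{-1})$, where $q$ is the amplitude of the adjoint circuit. By Zariski density, $p(U)q(U^{-1})=p'(U)q'(U^{-1})$ on $\mathrm{GL}_N(\mathbb C)$.

Let $P$ and $Q$ be the numerators of $p/p'$ and $q'/q$ in lowest terms. The ring $\mathbb C[\mathrm{GL}_N]$ has unique factorization, its units are $c\det^m$, and inversion induces an automorphism of it. Hence

$$P(U)=c\det(U)^mQ(U^{-1}).$$

As factors of amplitudes, $P$ and $Q$ are homogeneous. By (2), neither vanishes identically on the matrices of any given positive rank. Substitute $U=A\,\mathrm{diag}(I_r,\epsilon I_{N-r})B$ with generic $A,B$, and compare orders at $\epsilon=0$. This gives $m(N-r)=\deg Q$ for both $r=1$ and $r=2$. Thus $m=\deg Q=0$ and $P$ is constant. Since $\deg p=\deg p'$, so is $p/p'$. $\square$

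By (2), circuits with a common output therefore have the same $a$ and $b$. Write $e=|0\rangle$ and substitute $GUG'$ for $U$, with unitaries satisfying $Ge=a$ and $G'b=e$. We may then assume $a=b=e$, and the return gates are those preserving $\mathbb Ce$.

Put $\Pi=I-ee^\dagger$. Fix one representative of each proportionality class of matrices $\Pi W$ with $W$ unitary, and call these *letters*. Likewise fix representatives of the unit row vectors, including $e^\dagger$, and call these *terminals*. A letter $S$ determines the terminal $\eta(S)$ orthogonal to its rows. After choosing its phase, every gate is uniquely written as

$$W_t=S_t+\zeta_t\,e\,\eta_t,\qquad \eta_t=\eta(S_t),\qquad|\zeta_t|=1.$$

We call $\zeta_t$ its *weight*. Let $S_L$ be any letter with terminal $\eta_L=e^\dagger$.

Write $U=Z+ve^\dagger$ with $Ze=0$. Then $UW_t=ZS_t+\zeta_tv\eta_t$, so

$$p_C=\sum_{k\ge1}\ \sum_{0=t_0<\dots<t_k=L}\zeta_{t_1}\cdots\zeta_{t_{k-1}}\prod_{i=1}^km[t_{i-1},t_i],\qquad m[s,t]=\eta_tZS_{t-1}\cdots ZS_{s+1}v.\tag{3}$$

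We call $t_1,\dots,t_{k-1}$ the *cuts* of a term. A *segment* of length $l\le L$ is any expression $\eta'ZS'_{l-1}\cdots ZS'_1v$ formed from letters and a terminal. It is *initial* if its letters and terminal are those of $m_l:=m[0,l]$.

There are only finitely many variables in $(Z,v)$, so segments satisfy many relations. The next lemma excludes the ones that matter here, uniformly in $L$. Its test vectors are a finite analogue of covariant Lyapunov vectors.

**Lemma 2 (Independence of segments).** *Let $k\ge1$ and $N\ge k+2$. Consider finitely many products of $k$ segments, each having at most one non-initial factor. If the multisets of lengths of their initial factors are pairwise distinct, the products are linearly independent polynomials in $(Z,v)$.*

*Proof.* Put $r=k+1\le N-1$. Take generic columns $x_1,\dots,x_r$ and generic rows $y_1,\dots,y_r$ with $y_je=0$. Set

$$Z=\sum_{j=1}^r\epsilon_jx_jy_j,\qquad \epsilon_1=1,\qquad\epsilon_j=\epsilon^{(L+1)^j}\quad(j\ge2).$$

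For each letter $S$ in use, the leading principal minors of $(y_iSx_j)$ are nonzero. Hence there is a unique $w_j(S)\in x_j+\mathrm{span}(x_1,\dots,x_{j-1})$ annihilated by $y_1S,\dots,y_{j-1}S$, and $d_j(S):=y_jSw_j(S)\ne0$.

*Test vectors.* Fix $j\ge2$. We seek vectors $v^{(i)}=x_j+\sum_{l\ne j}c^{(i)}_lx_l$, with $i$ read modulo $L$, such that

$$ZS_iv^{(i)}=\epsilon_j\,(y_jS_iv^{(i)})\,v^{(i+1)}.$$

Divide the $x_l$-component by $\epsilon_l$ if $l<j$, and by $\epsilon_jy_jS_iv^{(i)}$ if $l>j$. At $\epsilon=0$ the equations become $y_lS_iv^{(i)}=0$ for $l<j$ and $c^{(i)}_l=0$ for $l>j$. This affine system is nonsingular, with solution $v^{(i)}=w_j(S_i)$. The implicit function theorem extends the solution to small $\epsilon$. Put $v_j=v^{(1)}$.

*The value of a segment.* For a segment of length $l$, define its *index* $\iota$ as the least $i<l$ with $S_i'\ne S_i$, or as $l$ if there is none. Its value at $v_j$ is

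$$\epsilon_j^{\iota-1}\Big(\theta\,w_j(S_\iota)\prod_{i<\iota}d_j(S_i)+o(1)\Big).\tag{4}$$

Here $\theta=\eta'$ if $\iota=l$. Otherwise, since $Z\to x_1y_1$, the row $\theta$ is a nonzero multiple of $y_1S'_\iota$. In both cases $\theta$ depends only on $x_1,y_1$. For an initial segment $\theta=\eta_\iota$, and $\eta_\iota w_j(S_\iota)\ne0$ generically, because $\eta_\iota$ is outside the row space of $S_\iota$.

For a non-initial segment, we claim that the rows $\theta,\eta_\iota,y_1S_\iota,\dots,y_{j-1}S_\iota$ are generically independent. Let $W=S_\iota+e\eta_\iota$. Right multiplication by $W^{-1}$ turns them into $\theta W^{-1},e^\dagger,y_1,\dots,y_{j-1}$. Since $j\le N-1$, it suffices that $\theta W^{-1}\Pi\notin\mathbb Cy_1$ generically.

- If $\iota=l$, then $\eta'\ne\eta_\iota$, so $\theta W^{-1}\Pi$ is a nonzero constant row. The condition holds because $N-1\ge2$.
- If $\iota<l$, write $S_\iota'=\Pi W'$ with $W'$ unitary. Failure for all $y_1$ would give $\Pi W'W^{-1}\Pi=c\Pi$. As $N\ge3$, the unitary $W'W^{-1}$ maps some nonzero vector of $e^\perp$ into $e^\perp$, so $|c|=1$. It is then block diagonal and $S'_\iota=cS_\iota$, a contradiction.

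As $x_j$ varies, $w_j(S_\iota)$ ranges over the common kernel of $y_1S_\iota,\dots,y_{j-1}S_\iota$. Thus, for a non-initial segment, the ratio

$$\rho_j=\frac{\theta\,w_j(S_\iota)}{\eta_\iota w_j(S_\iota)}$$

is nonconstant in $x_j$ and independent of $x_{j+1},\dots,x_r$.

*The leading coefficient.* Suppose there is a linear relation, and discard products with zero coefficient. Polarize in $v$ and evaluate at $v_2,\dots,v_r$. Each term assigns the factors of one product to these vectors. By (4) it carries the power $\prod_j\epsilon_j^{\iota_j-1}$, and this power determines $(\iota_2,\dots,\iota_r)$.

Take the lowest power that occurs. After division by a common nonzero factor, its coefficient is

$$\gamma_0+\sum_{j=2}^r\gamma_j\rho_j .$$

Here $\gamma_0$ collects assignments with only initial factors, and $\gamma_j$ those with a non-initial factor at $v_j$. In each case the multiset of initial lengths is prescribed, so at most one product contributes. Hence some $\gamma$ is a positive integer multiple of a coefficient of the relation.

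The displayed expression must nevertheless vanish identically. Varying $x_r,x_{r-1},\dots,x_2$ in turn gives $\gamma_r=\dots=\gamma_2=0$, and then $\gamma_0=0$. This is a contradiction. $\square$

*Proof of Theorem 2.* By Lemma 1, $p_C=cp_{C'}$. Compare the terms of (3) that are linear in $v$. Lemma 2 with $k=1$ gives

$$S'_t=S_t\quad(0<t<L),\qquad p_C=p_{C'}.\tag{5}$$

Thus $W_t'W_t^{-1}=I+(\omega-1)ee^\dagger$ with $\omega=\zeta_t'/\zeta_t$. The polynomial $p_C(U^T)$ is the amplitude of the transposed gates in reverse order. Applying (5) to these circuits shows that $W_t^{-1}W'_t$ is proportional to some $I+(\omega'-1)ee^\dagger$.

If $\omega\ne1$, the matrix $W_t^{-1}W_t'$ has exactly one simple eigenvalue, since $N\ge3$. The two descriptions identify its eigenline as both $\mathbb CW_t^{-1}e$ and $\mathbb Ce$. Hence $W_t$ is a return gate. $\square$

## Exact dimension at fixed depth

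The coefficient image of [1] is the set of coefficient vectors of depth-$L$ outputs in a fixed basis. Its dimension can now be computed.

**Theorem 3 (Dimension of the coefficient image).** *For $N\ge2$ and $L\ge1$, the map $C\mapsto f_C$ has finite fibers on $\mathcal P_L$. The coefficient image has semi-algebraic dimension*

$$(L-1)(N^2-1)+4(N-1).$$

*Proof.* For $N\ge3$, Lemma 1 and (2) determine $a$, $b$ and the multiset of gates from the output.

For $N=2$, a unitary $V$ satisfies $\overline{a^\dagger Vb}=c\,(a^\perp)^\dagger Vb^\perp/\det V$, with a phase $c$ independent of $V$. Hence $\det(U)^Lf_C(U)$ is proportional to the product of two amplitudes with the same gates, with end vectors $(a,b)$ and $(a^\perp,b^\perp)$. Formula (2) again leaves finitely many circuits.

The matrices $aa^\dagger$, $W_t\otimes\overline{W_t}$ and $bb^\dagger$ realize $\mathcal P_L$ as a semi-algebraic set of the stated dimension, on which the coefficient map is polynomial. A semi-algebraic map with finite fibers preserves dimension [6, Chapter 4]. $\square$

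Thus the model has no continuous redundancy beyond Definition 1. The qubit case also shows that Theorem 2 needs $N\ge3$, since $(a,b)\mapsto(a^\perp,b^\perp)$ preserves every qubit output.

## Multiplicity of outputs

Discrete redundancy does occur. Let $\kappa(L)$ be the largest $r$ such that a product of $r$ integers, each at least three, divides $L$. If $L=2^sq_1\cdots q_u$ with odd primes $q_i$, then $\kappa(L)=u+\lfloor s/2\rfloor$.

**Theorem 4 (Exact multiplicity).** *For all $N\ge7$ and $L\ge1$,*

$$\max_{C\in\mathcal P_L}\#\{C'\in\mathcal P_L:f_{C'}=f_C\}=2^{\kappa(L)}.$$

*The lower bound holds for every $N\ge2$.*

*Proof of the lower bound.* We adapt [5, Theorem 4.4]. Assume $r=\kappa(L)\ge1$ and write $L=\ell_1\cdots\ell_r$ with $\ell_i\ge3$. Take $a=b=e$ and $R_i=I+(\omega_i-1)ee^\dagger$, with distinct phases $\omega_i\ne1$. Starting from $V_0=U$, choose at each stage

$$V_i=V_{i-1}^{\ell_i-1}R_iV_{i-1}\qquad\text{or}\qquad V_i=V_{i-1}R_iV_{i-1}^{\ell_i-1}.$$

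Expanding each $R_i$ expresses $e^\dagger V_i^je$ as a polynomial in the moments $e^\dagger V_{i-1}^le$. The two choices give mutually reversed words for $V_i^j$, hence the same polynomial. By induction, all moments of $V_r$ are independent of the choices. In particular, all $2^r$ circuits have the same amplitude.

They are distinct in $\mathcal P_L$. Indeed, $R_i$ first occurs after $\ell_1\cdots\ell_{i-1}$ queries for the first choice, and after $\ell_i-1$ times as many for the second. $\square$

The upper bound takes the next three sections. We reduce to scalar sequences, show that their entries can only be exchanged in mirror pairs, and count the possible exchanges.

## Reduction to a sequence of phases

Fix $N\ge7$ and a circuit $C$ that shares its output with another circuit. Normalize so that $a=b=e$. By (5), all circuits with this output have the same letters.

**Lemma 3 (Scalar reduction).** *There is a divisor $g$ of $L$, depending only on $C$, with the following property. If $f_{C'}=f_C$, then the weights agree outside $g\mathbb Z$, and the sequences $z_t=\zeta_{gt}$ and $z'_t=\zeta'_{gt}$, $0<t<n=L/g$, satisfy $F_k(z)=F_k(z')$ for $k\le5$. The gates at multiples of $g$ are return gates with a common letter.*

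*Proof.* We use two elementary facts about words, of the type treated in [7]. Let $0<s<j\le L$.

(W1) If $m[s,j]$ and $m[j-s,j]$ are initial, the cyclic word $S_sS_1\cdots S_{j-1}$ is invariant under rotation by $s$. Indeed, $S_1\cdots S_{j-1}=uS_su'=u'S_{j-s}u$, where $u,u'$ are the prefixes of lengths $s-1$ and $j-s-1$. Counting letters gives $S_s=S_{j-s}$, so $S_su$ and $S_su'$ commute.

(W2) At most one letter $R$ makes $RS_1\cdots S_{j-1}$ invariant under a nontrivial rotation. Indeed, in such a word the sum of $\exp(2\pi\mathrm i\,l/j)$ over the positions $l$ of any one letter is zero. Changing the letter at position zero destroys this.

*Periodicity of the letters.* Let $C'\ne C$ have the same output. Put $\delta_t=\zeta_t-\zeta'_t$ and $D=\{t:\delta_t\ne0\}$. The quadratic part of (3) gives

$$\sum_{t\in D}\delta_t\,m_t\,m[t,L]=0.$$

By Lemma 2, the term at $t$ can cancel only against the term at $L-t$. So for $t\in D$ we have $t\ne L/2$ and $\delta_{L-t}=-\delta_t$, and both $m[t,L]$ and $m[L-t,L]$ are initial.

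By (W1) and (W2), $S_t$ is a letter $R$ independent of $t\in D$ and of $C'$. Its terminal is $e^\dagger$ by Theorem 2. Put $S_0=S_L=R$, extend the letters $L$-periodically, and let $g$ be their least period. Then $D\subset g\mathbb Z$, and every segment $m[s,t]$ with $g\mid s$ is initial.

Extend the common weights outside $g\mathbb Z$ with period $L$. Let $h$ be their least period among the positive multiples of $g$, so that $g\mid h\mid L$.

*Formal identities.* We now regard segments as formal commuting variables. Let $E_k$ be the part of the expansion of $p_C-p_{C'}$ with exactly $k-1$ cuts in $g\mathbb Z$. Superscripts denote homogeneous components. Then $E_1=0$, and $E_k$ has no terms of degree below $k$. Its component $E_k^{(k)}$ is $F_k(z)-F_k(z')$ with $X_t=m_{gt}$. For $2\le k\le5$, we claim

$$E_j=0\ \text{ for all }j\le k-2\quad\Longrightarrow\quad E_{k-1}^{(k)}=E_k^{(k)}=0.\tag{6}$$

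Under the hypothesis, $E_{k-1}^{(k)}+E_k^{(k)}$ vanishes as a function of $(Z,v)$. A monomial of $E_{k-1}^{(k)}$ is $m_s\,m[s,j]$, with $g\nmid s$ and $g\mid j$, times initial segments whose lengths are multiples of $g$. Since the total length is $L$, its initial lengths determine it. It also differs from every monomial of $E_k^{(k)}$. Collecting equal monomials and applying Lemma 2 proves (6).

It therefore suffices to prove $E_2=E_3=0$.

*A test for periodicity of the weights.* For multiples $s<t$ of $g$, let $M[s,t]$ be the sum (3) taken over the interval $[s,t]$, with cuts only outside $g\mathbb Z$. Its linear term is $m_{t-s}$, and it is unchanged by shifting the interval by a multiple of $h$. For positive multiples $i<j$ of $g$ with $h\mid i+j$ and $i+j\le L$, define

$$J(i,j)=M[0,i]M[i,i+j]-M[0,j]M[j,i+j].$$

If $h\mid i$, then $J(i,j)=0$. In general $J$ has no terms of degree below three, and

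$$J^{(3)}(i,j)=m_i\sum_{0<s<j}(\zeta_{i+s}-\zeta_s)\,m_s\,m[s,j]-m_j\sum_{0<s<i}(\zeta_{j+s}-\zeta_s)\,m_s\,m[s,i],$$

with $g\nmid s$ in both sums. We claim that

$$J^{(3)}(i,j)=0\quad\Longrightarrow\quad h\mid i.\tag{7}$$

The two sums share no monomial. Two monomials of the first sum can agree only if $m[s,j]$ and $m[j-s,j]$ are both initial. Since $j\ge2g$, (W1) and (W2) would then give $S_s=R$ and make $s$ a period of the letters, contrary to $g\nmid s$. Thus $\zeta_{i+s}=\zeta_s$ for $0<s<j$ with $g\nmid s$.

Recall that $i+j$ is a period of these weights. If $i=g$, it follows that $g$ is a period. If $i\ge2g$, the same argument applies to the second sum and gives $\zeta_{i+s}=\zeta_s$ for $-i<s<0$ as well. So $i$ is again a period, which proves (7).

*Vanishing of $E_2$.* We have

$$E_2=\sum_{t\in D,\ t<L/2}\delta_tJ(t,L-t).$$

Different summands share no cubic monomial. By (6) with $k=3$ and by (7), $D\subset h\mathbb Z$. Hence $E_2=0$. The same use of (6) gives $E_3^{(3)}=0$.

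*Vanishing of $E_3$.* Consider first the terms whose two cuts in $g\mathbb Z$ both lie in $h\mathbb Z$. They sum to zero, since their sum is obtained from $F_3(z)-F_3(z')$ by substituting $M[0,gt]$ for $X_t$ when $h\mid gt$, and zero otherwise.

The other nonzero terms have cuts $(t,t+i)$ or $(i,L-t)$, with $t\in D$ and $i\in g\mathbb Z\setminus h\mathbb Z$. With $\Delta_{t,i}=\zeta_{t+i}-\zeta_i$, this gives

$$E_3=\sum_{t\in D}\delta_tM[0,t]\sum_{i+j=L-t}\Delta_{t,i}\,M[0,i]M[i,i+j],$$

where $i,j$ are positive elements of $g\mathbb Z\setminus h\mathbb Z$. Among $t,i,j$, only $t$ is divisible by $h$. So $E_3^{(3)}=0$ gives $\Delta_{t,i}+\Delta_{t,j}=0$, and

$$E_3=\sum_{t\in D}\ \sum_{i<j,\ i+j=L-t}\delta_t\Delta_{t,i}\,M[0,t]\,J(i,j).$$

Each $m_tJ^{(3)}(i,j)$ here is nonzero by (7). Each of its monomials has exactly two factors with lengths in $g\mathbb Z$, and these lengths determine $\{t,i,j\}$. Thus different summands share no quartic monomial. By (6) with $k=4$, every $\Delta_{t,i}$ vanishes, so $E_3=0$. $\square$

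## Unit-modulus obstruction

Read indices modulo $n$, and split $z$ into even and odd parts:

$$\sigma_t=\tfrac12(z_t+z_{-t}),\qquad\alpha_t=\tfrac12(z_t-z_{-t}),\qquad\alpha_0=0.$$

Call an expression *shared* if it has the same value for $z$ and $z'$. Up to a positive factor, the coefficient of $X_{l_1}\cdots X_{l_k}$ in (1) is the sum, over all $k!$ orderings of the parts, of the product of $z$ at the proper partial sums.

Equality of $F_2$ says that $\sigma$ is shared. Since $z_iz_{-j}+z_jz_{-i}=2(\sigma_i\sigma_j-\alpha_i\alpha_j)$, equality of $F_3$ then says that

$$\Gamma(i,j)=\alpha_i\alpha_j-(\alpha_i+\alpha_j)\alpha_{i+j}$$

is shared for positive $i,j$ with $i+j<n$. Negating both indices extends this to all residues with $i,j,i+j\ne0$. Writing $\alpha=\mu+\nu$ and $\alpha'=\mu-\nu$, we obtain

$$\mu_i\nu_j+\mu_j\nu_i=(\mu_i+\mu_j)\nu_{i+j}+(\nu_i+\nu_j)\mu_{i+j}\qquad(i,j,i+j\ne0).\tag{8}$$

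These identities alone allow too many solutions: $\alpha_t=\cot(\pi ut/n)$ has $\Gamma=1$ for every $u$ coprime to $n$. We therefore use unitarity again, together with $F_4$ and $F_5$.

**Lemma 4 (Mirror pairs).** *If $z,z'$ have entries of modulus one and $F_k(z)=F_k(z')$ for $k\le5$, then $\alpha'_t=\pm\alpha_t$ for every $t$.*

*Proof.* View $\mathbb C$ as the Euclidean plane. Both $\alpha_t$ and $\alpha_t'$ are perpendicular to $\sigma_t$ and have squared modulus $1-|\sigma_t|^2$. Hence $\mu_t\perp\nu_t$, and $\sigma$ vanishes on the symmetric set

$$A=\{t:\alpha_t^2\ne\alpha_t'^2\}=\{t:\mu_t\nu_t\ne0\}.$$

Suppose $A$ is nonempty, and let $t<n/2$ be its least positive element. Put

$$x_j=\mu_{jt}/\mu_t,\qquad y_j=\nu_{jt}/\nu_t,\qquad\beta_j=\alpha_{jt},\qquad s_j=\sigma_{jt}.$$

Thus $x_1=y_1=1$, $s_1=0$, and $\beta_1^2$ is not shared. Write $[i,j]$ for equation (8) at $(it,jt)$. Reversing $z'$ preserves the hypotheses and exchanges $\mu$ with $\nu$, so we may exchange $x$ with $y$.

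Equation $[1,1]$ gives $x_2+y_2=1$. By oddness, $t$ cannot have order three or four in $\mathbb Z/n$. Its order $q$ is thus at least five.

*Step 1: $3t<n$.* Suppose first that $2t\notin A$, say $(x_2,y_2)=(1,0)$. Equations $[1,2]$, $[2,2]$ and $[1,3]$ give

$$x_3+2y_3=1,\qquad y_4=0,\qquad x_3+y_3=(1+y_3)x_4.\tag{9}$$

If $y_3=0$, then $[2,j-1]$ and $[1,j]$ give inductively $(x_j,y_j)=(1,0)$ for $2\le j<q$. This contradicts $x_{q-1}=-1$. If $x_3=0$, then $y_3=1/2$ and $x_4=1/3$. Here $q\ne5$ because $y_4\ne-1$, and $[2,3]$ and $[1,4]$ give $(x_5,y_5)=(-1,1)$.

In every case, then, one of $2t,3t,5t$ lies in $A$. If $n/3<t<n/2$, each of $|2t-n|$, $|3t-n|$ and $|5t-2n|$ is less than $t$. Minimality gives $3t<n$.

*Step 2: $2t\in A$ and $s_3=0$.* The coefficient of $X_t^3X_{n-3t}$ shows that $s_2(\beta_1\beta_3-\beta_1^2)+s_3\beta_1\beta_2$ is shared. Equivalently,

$$s_3=(2-x_3-y_3)s_2.\tag{10}$$

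Suppose again that $(x_2,y_2)=(1,0)$. Then $|\beta_2|=|\mu_t|<1$, so $s_2\ne0$. By Step 1, either $3t\in A$ or $x_3=0$.

- If $3t\in A$, then $s_3=0$. This forces $(x_3,y_3)=(3,-1)$, contradicting the last equation of (9).
- If $x_3=0$, then $s_3=\frac32s_2$. This nonzero number is perpendicular to both $\beta_2=\mu_t$ and $\beta_3=\nu_t/2$, which is impossible.

Hence $2t\in A$, so $s_2=0$, and (10) gives $s_3=0$.

*Step 3: $4t<n$.* Since $\mu\perp\nu$ pointwise, $x_2\overline{y_2}$ is real. Together with $x_2+y_2=1$, this makes $x_2$ and $y_2$ real. Put $c=|\mu_t|^2$. The condition $|\beta_2|=1$ becomes

$$c(2x_2-1)=x_2(2-x_2).$$

Suppose $3t\notin A$, say $y_3=0$. Then $[1,2]$ gives $(2-x_2)x_3=1$, and $|\beta_3|=1$ gives $c=(2-x_2)^2$. Substitution yields $(x_2-1)^2=0$, contrary to $y_2\ne0$. Thus $n-3t\in A$. Minimality and $q\ne4$ give $4t<n$.

*Step 4: contradiction.* Write $\Gamma_{ij}=\Gamma(it,jt)$. In the coefficient of $X_t^2X_{2t}X_{n-4t}$, orderings with the part $n-4t$ in the interior cancel against their reversals. What remains is a positive multiple of

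$$s_4(\beta_1\beta_2+\beta_1\beta_3+\beta_2\beta_3)=s_4(\beta_1^2-\Gamma_{11}-\Gamma_{12}).$$

Since $\beta_1^2$ is not shared, $s_4=0$. Thus $\beta_1,\dots,\beta_4$ have modulus one. The coefficient of $X_t^4X_{n-4t}$ now shows that

$$2\beta_1\beta_2\beta_3\beta_4-2\beta_1^2\beta_2\beta_3+\beta_1^2\beta_2^2=\Gamma_{11}\Gamma_{13}+\beta_1^2(\Gamma_{22}-\Gamma_{13})$$

is shared. Therefore $\Gamma_{22}=\Gamma_{13}$, that is,

$$\beta_4(2\beta_2-\beta_1-\beta_3)=\beta_2^2-\beta_1\beta_3.\tag{11}$$

Put $u=\beta_1/\beta_2$ and $w=\beta_3/\beta_2$. Taking moduli gives

$$0=|2-u-w|^2-|1-uw|^2=4(1-\operatorname{Re}u)(1-\operatorname{Re}w).$$

We cannot have $u=1$, since real independence of $\mu_t,\nu_t$ would force $x_2=y_2=1$. So $w=1$. Then (11) gives $\beta_4=\beta_2$, and $\Gamma_{22}=-\beta_2^2$. The same reasoning applies to $z'$. Thus $\beta_2^2$ is shared, contradicting $2t\in A$. $\square$

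## Arithmetic of the remaining ambiguity

Only signs remain to be chosen. The cubic identities force independent signs to lie in different layers of a chain of subgroups.

**Lemma 5 (Counting signs).** *Let $\alpha:\mathbb Z/n\to\mathbb C$ be odd. At most $2^{\kappa(n)}$ odd functions $\alpha'$ satisfy both (8) and $\alpha'_t=\pm\alpha_t$ for all $t$.*

*Proof.* Each such $\alpha'$ colors the support of $\alpha$ by the sign $\alpha'/\alpha$, with $i$ and $-i$ receiving the same color. Say that an element *copies* $i$ if it has the same color and the same value of $\alpha$. Equation (8) gives two rules.

1. If $i,j$ have opposite colors, then $i+j$ copies $i$ or $j$.
2. If $j'$ copies $j$, then $j+j'$ does not have the color opposite to $j$.

Suppose $i,j$ have opposite colors and $i+j$ copies $i$. We claim that $i+2j$ copies $i$. Otherwise it copies $j$, and we show inductively that $rj$ and $i+(r+1)j$ copy $j$ for all $r\ge1$. For the inductive step, apply rule 1 to the first decomposition and rule 2 to the second in each of

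$$(r+1)j=(-i)+\big(i+(r+1)j\big)=rj+j,$$

$$i+(r+2)j=(i+j)+(r+1)j=\big(i+(r+1)j\big)+j.$$

Taking $r=n$ contradicts $\alpha_0=0$. Iterating the claim gives the following dichotomy.

(D) If $i,j$ have opposite colors, then all of $i+\langle j\rangle$ copies $i$, or all of $j+\langle i\rangle$ copies $j$.

On the support, write $i\approx j$ if $i,j$ have the same color for every admissible $\alpha'$. For $i\not\approx j$, write $i\succ j$ if $\alpha$ is constant on $i+\langle j\rangle$. By (D), either $i\succ j$ or $j\succ i$. Both cannot hold, since they would give $\alpha_i=\alpha_{i+j}=\alpha_j$ and $\alpha_i=\alpha_{i-j}=-\alpha_j$.

If $i\succ j$, the coset $i+\langle j\rangle$ lies in one equivalence class. Otherwise some coloring takes both values on it, so some member $i'$ has the color opposite to $j$. Since $i'\succ j$, the first alternative of (D) holds for $i',j$, and the coset has one color after all. In particular, the sum of two inequivalent elements is equivalent to the dominant one.

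Now let $i,j,k$ be pairwise inequivalent. If $i\succ j$, then $(i+j)+k$ is equivalent to $i$ or $k$, and hence not to $j$. This has two consequences.

- There is no cycle $i\succ j\succ k\succ i$, since it would exclude all three possible classes of $i+j+k$.
- If $i\succ j$ and $i\succ k$, then $i+j+k\approx i$, and so $i+j\succ k$.

Choose one representative of each class. By the first consequence, we can order them transitively as $i_1\succ\dots\succ i_r$. Put $H_s=\langle i_{s+1},\dots,i_r\rangle$ for $0\le s\le r$.

Start from $i_s$ and repeatedly add later representatives. By the second consequence, each addition preserves the class, the value of $\alpha$, and domination of all later representatives. Hence $\alpha$ is a nonzero constant on $i_s+H_s$. Since $\alpha$ is odd, $2i_s\notin H_s$, so $[H_{s-1}:H_s]\ge3$.

The product of these $r$ indices divides $n$, so $r\le\kappa(n)$. A coloring is determined by its values on the representatives. $\square$

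*Proof of the upper bound in Theorem 4.* Assume that $C$ shares its output with another circuit. By (5) and Lemma 3, every circuit with this output is determined by its sequence $z'$, and $F_k(z')=F_k(z)$ for $k\le5$. The even part of $z'$ is fixed. By Lemmas 4 and 5, there are at most $2^{\kappa(n)}$ possible odd parts. Finally, $\kappa(n)\le\kappa(L)$ because $n\mid L$. $\square$

**Corollary 5 (Prime depth).** *Let $N\ge7$ and let $L$ be prime. Two distinct circuits with $a=b=e$ have the same output if and only if their gate sequences are reverses of each other and, up to phases, $W_t=\zeta_t\oplus T$ for a single $T\in\mathrm U(N-1)$.*

*Proof.* For gates of this form all segments in (3) are initial, so reversal preserves the amplitude. Conversely, a coincidence forces $g=1$ in Lemma 3, which gives this form. By Lemma 4 the weights are not palindromic. The reversed circuit is then a second circuit with the same output, and Theorem 4 allows no third. $\square$

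For $N\ge7$, and so for every register of three or more qubits, depth rigidity extends to the whole circuit up to at most $L^{\log_32}$ alternatives. Every circuit is identifiable precisely when $L\le2$. These statements concern exact equality of outputs and make no claim about stability under noise. We have not determined the maximal multiplicity for $N\le6$, nor listed all coincidences at composite depth.
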